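# Short Proofs of Polynomial Learnability of Stochastic Rules with Respect to the KL-Divergence

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Abe, Takeuchi and Warmuth proved that the Kullback-Leibler divergence (KL-divergence) and the quadratic distance define the same notion of polynomial learnability for stochastic rules. We prove their theorem with one displayed calculation for each direction, using nothing about the logarithm beyond its product rule and $\ln u\le u-1$. For a range of size $k$, the quadratic accuracy needed to reach divergence $\epsilon$ is relaxed from $(\epsilon/4k)^6$ to $\epsilon^2/4k$. This is optimal, up to a constant factor, for conversions that see only the hypothesis. We also reprove their main algorithmic result, the efficient robust learning of convex combinations of stochastic rules, within their sample and time bounds. The algorithm only increments counters, and its convergence follows from two uses of the inequality of arithmetic and geometric means.

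***key words:*** *PAC-learning, stochastic rules, KL-divergence, quadratic distance, convex combinations*

## 1. Introduction

We study the learning of stochastic rules, that is, of conditional distributions of a label given an instance, in the models of Kearns and Schapire [11] and Yamanishi [16]. The error of a hypothesis can be measured by the quadratic distance $d_Q$ or by the KL-divergence $d_{KL}$. The second can be infinite while the first is arbitrarily small. Nevertheless, the main theorem of Abe, Takeuchi and Warmuth [1, Theorem 3.1] states that the same classes are polynomially learnable under both.

Their reduction, which we keep, mixes a hypothesis of small quadratic error with the uniform rule. Their analysis applies Markov's inequality, divides the domain into good and bad instances, and passes through a smoothed copy of the target. Related conversions from the variation distance were given by Cryan, Goldberg and Goldberg [6] and by Palmer and Goldberg [14]. The latter proof also divides the domain and estimates several terms separately. One can instead compare the KL-divergence with the Hellinger distance under a bound on likelihood ratios (see [4, Lemma 1]), but that comparison needs a proof of its own.

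The shortest route we know of, which we regard as folklore, uses the classical bound of the KL-divergence by the $\chi^2$-divergence [8], a standard tool for smoothed estimators (see e.g. [2]). One applies it to the smoothed hypothesis, bounds how far smoothing has moved the hypothesis, and combines the two by a triangle inequality. For $k$ labels this asks for quadratic accuracy of order $\epsilon^2/k^2$.

Our proof, in Sect. 3, is a descendant of that route. We add a constant $\alpha$ to every probability and make the $\chi^2$ estimate *before normalizing*. A constant vector is orthogonal to the difference of two probability vectors, so an identity replaces both the displacement bound and the triangle inequality. Writing $h^{[\alpha]}$ for the normalized rule, we get

$$d_{KL}(c,h^{[\alpha]})\le d_Q(c,h)/\alpha+k\alpha .$$

The Appendix shows that the resulting accuracy $\epsilon^2/4k$ has the best possible order.

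In Sects. 4 and 5 we turn to the result of [1] with the longest proof: convex combinations of $s$ given rules can be learned efficiently and robustly with respect to $d_{KL}$ [1, Theorem 5.2]. That proof analyzes projected gradient descent near the faces of the simplex. A shorter one can now be assembled from the EM iteration of Cover [5], whose error after $t$ steps is at most $(\ln s)/t$ (see Iusem [10], Zhao [18], and the recent account by Chu and Li [3]). One then needs a proof of this rate, and also a uniform convergence argument for a continuum of hypotheses, such as a covering of the simplex.

We use a slower algorithm for which both tasks are easier. It adds one copy of the currently best component in each round. This is Wynn's procedure for experimental design [15], an instance of the Frank-Wolfe method [7]. Greedy methods of this kind were developed for mixtures by Li and Barron [12] and Zhang [17]. We measure progress by the geometric mean of the *unnormalized* mixture, much as Madan et al. [13] use a root of the determinant to analyze Wynn's procedure. If every component starts with several copies, this mean grows by at least a fixed amount per round, so no Taylor expansion, optimality condition or nonlinear recurrence is needed. The weights are integers, so the possible outputs can simply be counted.

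We claim simplicity for this second proof, not the best rates. For optimal sample sizes when the target is itself a mixture, see Compton et al. [4]. No result of [1] is used below.

## 2. Preliminaries

Let $X$ be a domain and $Y$ a range of finite size $k\ge2$. A *stochastic rule* $h$ assigns to each $x\in X$ a distribution $h(\cdot|x)$ on $Y$. We treat rules as functions on $X\times Y$, with arithmetic performed pointwise. Examples $(x,y)$ are generated independently, with $x$ drawn from an unknown distribution $D$ and $y$ from $c(\cdot|x)$, where $c$ is the target rule. Omitting $D$ from the notation, we put

$$d_{KL}(c,h)=E_{x\sim D}\sum_{y}c(y|x)\ln\frac{c(y|x)}{h(y|x)},\qquad d_Q(c,h)=E_{x\sim D}\sum_y\bigl(c(y|x)-h(y|x)\bigr)^2 .$$

Terms of $d_{KL}$ with $c(y|x)=0$ are zero.

The learning model is that of [1]. A class of representations is *polynomially evaluable* if $h(y|x)$ can be computed in polynomial time from $h$, $x$ and $y$. A learner receives $\epsilon$, $\delta$, $k$, a bound $n$ on the length of instances, and a bound $s$ on the size of the target. A class $C$ is *polynomially learnable* with respect to $d$ if some learner, for every $D$ and every $c\in C$ within these bounds, outputs with probability at least $1-\delta$ a rule $h$ with $d(c,h)\le\epsilon$. The learner must run in time polynomial in $1/\epsilon,1/\delta,n,s,k$, and may take its hypotheses from any polynomially evaluable class.

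In *robust* learning the target is arbitrary, and the goal is $d(c,h)\le\min_{q}d(c,q)+\epsilon$, where $q$ ranges over the members of $C$ of size at most $s$. Arithmetic operations have unit cost. We assume $\epsilon\le1/2$ without loss of generality.

For $\alpha>0$ define

$$h^{[\alpha]}=\frac{h+\alpha}{1+k\alpha}. \tag{1}$$

This is the 'Bayesian shift' of [1] in a different parametrization: the uniform rule receives weight $k\alpha/(1+k\alpha)$.

The *log loss* of $h$ is $L_h=-\ln h$. We write $E$ for expectation over a random example, and $\widehat E$ for the average over a sample of $m$ examples. Then

$$d_{KL}(c,h)=E[L_h]-E[L_c],\qquad 0\le E[L_c]\le\ln k. \tag{2}$$

The following is Hoeffding's inequality [9] combined with the union bound. It is not needed in Sect. 3.

**Lemma 2.1 (Hoeffding):** Let $\mathcal F$ be a fixed finite set of functions from $X\times Y$ to $[0,M]$, and let $\eta>0$. The probability that $|\widehat E[f]-E[f]|>\eta$ for some $f\in\mathcal F$ is at most $2|\mathcal F|\exp(-2m\eta^2/M^2)$.

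## 3. Equivalence of the Two Notions of Polynomial Learnability

In this section we prove the main theorem. As in [1], it concerns the non-proper, non-robust model. The range size need not be fixed.

**Theorem 3.1:** Polynomial learnability with respect to $d_{KL}$ and with respect to $d_Q$ are equivalent for every class of stochastic rule representations.

**Proof:** We show that for all rules $c,h$, all $D$ and all $\alpha>0$,

$$d_{KL}(c,h^{[\alpha]})\le\frac{d_Q(c,h)}{\alpha}+k\alpha\qquad\text{and}\qquad d_Q(c,h)\le4\,d_{KL}(c,h). \tag{3}$$

This suffices. Given a learner for $d_Q$, run it with accuracy $\epsilon^2/4k$ and confidence parameter $\delta$, and replace its output $h$ by $h^{[\alpha]}$ with $\alpha=\epsilon/2k$. The new hypothesis is polynomially evaluable by (1), and its divergence is at most $\epsilon/2+\epsilon/2$ whenever the learner succeeds. Given a learner for $d_{KL}$, run it with accuracy $\epsilon/4$.

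It is enough to prove (3) at a fixed $x$ and then average. We write $c,h$ for $c(y|x),h(y|x)$, and sum over $y$. Put $w=h+\alpha$. By $\ln u\le u-1$ and then $w\ge\alpha$,

$$\begin{aligned}
\sum c\ln\frac{(1+k\alpha)\,c}{w}
&\le k\alpha+\sum\frac{c\,(c-w)}{w}
=\sum\frac{(c-w)^2}{w}\\
&\le\frac1\alpha\sum(c-h-\alpha)^2
=\frac1\alpha\sum(c-h)^2+k\alpha .
\end{aligned}$$

The first equality uses $k\alpha=\sum(w-c)$, and the second uses $\sum(c-h)=0$. This proves the first half of (3).

The second half is classical. It is trivial if $h=0<c$ for some $y$. Otherwise, applying $\ln u\le u-1$ to $u=\sqrt{h/c}$ wherever $c>0$, and then using $\sqrt c+\sqrt h\le2$, we get

$$\sum c\ln\frac ch\ \ge\ 2-2\sum\sqrt{ch}\ =\ \sum(\sqrt c-\sqrt h)^2\ \ge\ \frac14\sum(c-h)^2. \tag{4}$$

□

## 4. A Sample Complexity Bound

We now prepare for the learning of convex combinations. Given rules $q_1,\dots,q_s$, let $CL(q_1,\dots,q_s)$ be the set of their convex combinations. Set

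$$b=\lceil5/\epsilon\rceil,\qquad\theta=\frac b{b+1},\qquad p_i=q_i^{[1/(kb)]}=\theta q_i+\frac1{k(b+1)} .$$

Note that $\ln(1/\theta)\le1/b$. The log loss of every member of $CL(p_1,\dots,p_s)$ takes values in $[0,M]$, where $M=\ln(k(b+1))$.

Our hypotheses will come from the finite class

$$H=\Bigl\{\frac1T\sum_{i=1}^s n_ip_i\ :\ n_i\in\mathbf N,\ n_i\ge b,\ \sum_i n_i=T\Bigr\},\qquad T=sb+sb^2 .$$

**Lemma 4.1:** Fix $p\in CL(p_1,\dots,p_s)$, and let

$$m=\Bigl\lceil\frac{b^2M^2}{2}\Bigl(s\ln\bigl(e(b^2+1)\bigr)+\ln\frac2\delta\Bigr)\Bigr\rceil. \tag{5}$$

With probability at least $1-\delta$, every $f\in H\cup\{p\}$ satisfies $|\widehat E[L_f]-E[L_f]|\le1/b$.

**Proof:** A member of $H$ is specified by distributing $sb^2$ units among $s$ counters. Hence

$$|H|+1\le\binom{sb^2+s-1}{s-1}+1\le\binom{sb^2+s}{s}\le\bigl(e(b^2+1)\bigr)^s .$$

Apply Lemma 2.1 with $\eta=1/b$. □

## 5. Efficient Learning of Convex Combinations

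**Theorem 5.1:** Let $q_1,\dots,q_s$ be arbitrary stochastic rules, each evaluable in polynomial time $\tau(n)$. Then $CL(q_1,\dots,q_s)$ is robustly and polynomially learnable with respect to $d_{KL}$, with sample size

$$m=O\Bigl(\frac{\log^2(k/\epsilon)}{\epsilon^2}\Bigl(s\log\frac1\epsilon+\log\frac1\delta\Bigr)\Bigr)$$

and running time $O(sm\,\tau(n)+s^2m/\epsilon^2)$.

This contains [1, Theorem 5.2]. There the sample bound has $sk\log(\frac1\epsilon\log\frac k\epsilon)$ in place of $s\log\frac1\epsilon$, and the time bound is $O(k^2s^4m\,\tau(n)/\epsilon^3)$.

**Proof of Theorem 5.1:** We use the algorithm 'Count' of Fig. 1, with the notation of Sect. 4.

> **Algorithm 'Count'**
>
> Input: $\epsilon$, $\delta$, $q_1,\dots,q_s$
>
> 1. Draw $m$ examples, with $m$ as in (5), and tabulate $p_1,\dots,p_s$ on them.
> 2. Set $n_i:=b$ for all $i$. Throughout, $W$ denotes $\sum_i n_ip_i$.
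> 3. Repeat $sb^2$ times: choose $i$ maximizing $\widehat E[p_i/W]$, and set $n_i:=n_i+1$.
> 4. Output $h=W/T$.

**Fig. 1** The algorithm 'Count.'

Step 1 takes time $O(sm\,\tau(n))$ and each round takes time $O(sm)$, which gives the time bound. The output belongs to $H$. The next lemma shows that it nearly minimizes the empirical loss.

**Lemma 5.1:** For every sample and every $p\in CL(p_1,\dots,p_s)$, the output satisfies $\widehat E[L_h]\le\widehat E[L_p]+2/b$.

**Proof of Lemma 5.1:** For a positive function $f$, let $G(f)=\exp\widehat E[\ln f]$ be its geometric mean on the sample. Then $G$ is monotone, and the inequality of arithmetic and geometric means gives

$$G(f)/G(g)=G(f/g)\le\widehat E[f/g]. \tag{6}$$

Consider a round that changes $W$ to $W'=W+p_i$. Since $W\ge bp_i$, we have $W\le W'\le W/\theta$. Since a maximum is at least any weighted average, the choice of $i$ gives $\widehat E[p_i/W]\ge\widehat E[p/W]$. Using (6) in the first and last steps,

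$$1-\frac{G(W)}{G(W')}\ \ge\ \widehat E\Bigl[\frac{p_i}{W'}\Bigr]\ \ge\ \theta\,\widehat E\Bigl[\frac{p_i}{W}\Bigr]\ \ge\ \theta\,\widehat E\Bigl[\frac{p}{W}\Bigr]\ \ge\ \theta\,\widehat E\Bigl[\frac{p}{W'}\Bigr]\ \ge\ \theta\,\frac{G(p)}{G(W')} .$$

Thus $G(W')\ge G(W)+\theta G(p)$. After $sb^2=\theta T$ rounds we therefore have $G(h)=G(W)/T\ge\theta^2G(p)$. Take logarithms and use $\ln(1/\theta)\le1/b$.

**End of Proof of Lemma 5.1**

Let $q=\sum_i t_iq_i$ minimize $E[L_q]\in[0,\infty]$ over $CL(q_1,\dots,q_s)$. (A minimizer exists because the simplex is compact and $E[L_q]$ is lower semicontinuous in the weights, by Fatou's lemma.) Put $p=\sum_i t_ip_i$. This rule does not depend on the sample, and $p\ge\theta q$ gives $L_p\le L_q+1/b$. By Lemmas 4.1 and 5.1, with probability at least $1-\delta$,

$$E[L_h]\le\widehat E[L_h]+\frac1b\le\widehat E[L_p]+\frac3b\le E[L_p]+\frac4b\le E[L_q]+\frac5b .$$

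Since $5/b\le\epsilon$, Eq. (2) yields $d_{KL}(c,h)\le d_{KL}(c,q)+\epsilon$. □

## 6. Concluding Remarks

Both proofs are shortened by postponing normalization: the first works with $h+\alpha$, and the second with $\sum_i n_ip_i$. We end with two questions. First, inequality (3) controls the distance to the target, not the excess over the best rule in a class, so it does not address the robust equivalence asked about in [1]. For which classes does that equivalence hold? Second, can an argument as short as that of Sects. 4 and 5 give an efficient robust learner whose sample size is nearly linear in $1/\epsilon$?

## Appendix: Optimality of the Accuracy in Theorem 3.1

The following proposition is not used above. It shows that a conversion which sees only the hypothesis cannot work with quadratic accuracy $100\epsilon^2/k$.

**Proposition A.1:** Let $X$ be a single point, $k$ even and $\epsilon\le1/5$. There is a rule $h$ such that, for every rule $g$, some target $c$ satisfies $d_Q(c,h)\le100\epsilon^2/k$ and $d_{KL}(c,g)>\epsilon$.

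**Proof:** Let $h$ be uniform on one half of $Y$, and $v$ uniform on the other half. Put $c'=(1-5\epsilon)h+5\epsilon v$, so that $d_Q(c',h)=k(10\epsilon/k)^2=100\epsilon^2/k$. The labels in the second half contribute $5\epsilon$ to $\sum(\sqrt{c'}-\sqrt h)^2$. Hence, by (4),

$$5\epsilon\le2\sum(\sqrt{c'}-\sqrt g)^2+2\sum(\sqrt h-\sqrt g)^2\le2\,d_{KL}(c',g)+2\,d_{KL}(h,g).$$

One of the targets $c=c'$ and $c=h$ therefore has $d_{KL}(c,g)\ge5\epsilon/4$. □
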